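# Scalability Limits of Near-Optimal Wireless Policies on Slightly Perturbed Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resource allocation policy is scalable if its decisions on a window of $m$ users barely change when it is run on a much larger network. For Graph Neural Networks (GNNs) with $L$ layers of order $K$ on grids, the known bound on this gap has order $LK/\sqrt m$ for both node and link tasks. We determine, up to constants, the smallest gap of any policy whose sum rate is within $\eta$ per user of the optimum. We consider large nearest-neighbor square grids with Gaussian position noise of variance $\sigma^2$, i.i.d. inputs, binary decisions, a uniformly placed window, and small $\eta\ge\exp(-c/\sigma^2)$. For on/off power allocation with strong interference, no fading, and a budget that lets more than half of the users transmit, the answer is $\min\{1,1/(\eta\sqrt m)\}$. For sum-rate link scheduling it is $\log(\min\{m,1/\eta\})/\sqrt m$. The lower bounds cover centralized policies of unlimited complexity. On unperturbed grids of side at least $C/\eta$, wide ReLU GNNs of order-optimal depth attain both rates. In this setting, no change of architecture improves on $LK/\sqrt m$ for power allocation. For scheduling, $LK$ can be replaced by $\log(LK)$ and by nothing of smaller order.

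## I. Introduction

GNN policies for wireless resource allocation can be trained on one network and executed on another [2]. Their behavior across sizes has been analyzed through graphons, continuous spaces and limit operators [3]–[5]. Garcia Camargo, Wang and Ribeiro [1], building on [6], [7], instead compare a large planar network with a window of $m$ users. On grids and their conflict graphs, they bound the mean squared difference between the two outputs by $O(LK/\sqrt m)$ when $LK\le\sqrt m$. The constant depends on the filters and the input amplitude. They then extend the bounds to perturbed grids.

A policy that never transmits has gap zero. To find how far these bounds can be improved, one must therefore ask for the smallest gap of a policy that solves the task well. A lower bound on depth does not answer this question, since a policy can read distant inputs while rarely changing its decisions because of them.

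Two other lines of work are related. Sensitivity analysis trades approximation quality against the effect of deleting one edge [8], [9]. The theory of local algorithms and finitary factors asks how far a vertex of a grid must look before its output is certain [10]–[13]. The closest results are those of Grebík and Rozhoň [13]. They construct perfect matchings of $\mathbb Z^2$ for which this radius exceeds $r$ with probability at most $r^{-1+o(1)}$, and their speedup theorem excludes $o(1/r)$. These results do not determine the gap. A policy with a small gap need never be certain of a decision before reading the whole network. In the other direction, the factor $r^{o(1)}$ hides the logarithm that we identify.

We find the optimal gap for versions of both tasks of [1], on slightly perturbed grids with i.i.d. inputs (Section II, Assumption 1). We first show that a small gap forces an arbitrary policy to have local approximations at all scales, with a single error budget shared among the scales (Lemma 1). In strongly interfering on/off power allocation, one scale consumes a budget of order $\min\{\sqrt m,1/\eta\}$ (Theorem 1). In link scheduling, parity makes each of logarithmically many scales consume a constant (Lemma 2). We construct a scheduler that pays only a constant per scale (Proposition 1), which gives the sharp rate (Theorem 2). On large unperturbed grids, wide GNNs attain both rates (Theorem 3). To our knowledge, these are the first matching bounds on this gap that hold for every architecture.

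## II. Scalability of Near-Optimal Wireless Policies

A *lattice link* is a pair of nearest neighbors in $\mathbb Z^2$. Site $v$ *owns* the lattice links $\{v,v+\mathbf e_1\}$ and $\{v,v+\mathbf e_2\}$. We write $|\cdot|$ for the $\ell^\infty$ norm, $\|\cdot\|$ for the Euclidean norm, and $V_s=\{1,\dots,s\}^2$. Side lengths of networks are even throughout.

**Definition 1 (Perturbed Grid).** Fix a radius $\rho\in(1,\sqrt2)$. User $v$ has position $y_v=v+\xi_v$, where $\xi_v\sim\mathcal N(0,\sigma^2\mathbf I)$. Two users are joined by a link if their distance is at most $\rho$. Every user and every lattice link has a uniform label in $[0,1]$. All these variables are independent. The state $X_v$ consists of $\xi_v$ and the labels of $v$ and of the two links it owns. The network of size $m=s^2$ is the graph induced on $V_s$.

The labels are the input signal and the source of randomness. Any i.i.d. input can be generated from them. The case $\sigma=0$ is the Deterministic Grid Graph of [1], and $\sigma>0$ is the way Random Geometric Graphs are generated there.

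**Definition 2 (Policy).** A policy $p_m$ is a measurable map from $(X_v)_{v\in V_s}$ to binary decisions on the users or the links. It is *$\eta$-optimal* if it is feasible and its expected sum rate is within $\eta m$ of the supremum over feasible policies.

**Example 1 (Power Allocation).** User $v$ is on if $p(v)=1$. Its rate is
$$p(v)\,f\Big(\sum_{w\sim v}p(w)\|y_v-y_w\|^{-\alpha}\Big),\qquad f(t)=\log\Big(1+\frac{a}{1+bt}\Big),$$
where $a,b,\alpha>0$ are fixed and the sum is over the neighbors of $v$. We assume strong interference, meaning $f(4)<f(0)/2$. This says that on the infinite grid a checkerboard is better than turning everyone on. It holds, for example, when $a=b=5$. A policy is feasible if the expected number of users that are on is at most $\mu m$, for a fixed $\mu>1/2$.

**Example 2 (Link Scheduling).** A policy activates a set of links. An active link succeeds if no other active link shares a user with it, that is, if it has no active neighbor in the conflict graph. The sum rate is the number of successful links. Every policy is feasible.

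### A. The Optimal Scalability Gap

Let $n=S^2$, and choose $z$ uniformly in $\{0,\dots,S-s\}^2$. Run $p_n$ on $V_S$. Run $p_m$ on the window $z+V_s$, giving it the states $(X_{z+v})_{v\in V_s}$. Define
$$\Delta(p_m,p_n)=\frac1m\,\mathbb E\,\#\{\text{decisions in the window on which the runs differ}\}.$$
For binary outputs, this is the gap of [1] averaged over states and windows. We normalize by the number of users in both tasks. Let $\Delta^\star(m,n,\eta)$ be the infimum of $\Delta(p_m,p_n)$ over pairs of $\eta$-optimal policies.

As with a GNN, $p_m$ is not told the position $z$. This matters, since users who knew their absolute coordinates could follow a fixed periodic pattern.

**Assumption 1 (Regime).** We have $m\ge m_0$, $n\ge64m$, and
$$\exp(-c_0/\sigma^2)\le\eta\le\eta_0 .$$
For $\sigma=0$ this reads $0\le\eta\le\eta_0$, and we set $1/0=\infty$.

The constants $c_0,\eta_0>0$ are sufficiently small and $m_0$ is sufficiently large. They, and all constants denoted by $c$, $C$ or $\asymp$, depend only on $\rho,a,b,\alpha,\mu$.

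## III. Scalability of Power Allocation on Perturbed Grids

### A. From Scalability to Locality

This subsection applies to both tasks. Let $Y_v$ be the decision of $p_n$ at user $v$, or its pair of decisions on the lattice links owned by $v$. An absent link has decision zero.

An *$r$-local rule* is a field $Z_v=F((X_{v+w})_{|w|\le r})$ with the same range as $Y_v$, where the measurable function $F$ does not depend on $v$. Its error is
$$\epsilon(Z)=\frac1n\sum_{v\in V^\circ}\mathbb P(Y_v\ne Z_v),\qquad V^\circ=\{s+1,\dots,S-s\}^2 .$$

**Lemma 1.** *Let $n\ge64m$, and let $p_m,p_n$ be any policies. For each $r\in\{2,4,8,\dots\}$ with $r\le s/2$ there is an $r$-local rule, with error $\epsilon_r$, such that*
$$\sum_r r\,\epsilon_r\le64\sqrt m\;\Delta(p_m,p_n).\tag{1}$$

*Proof.* See Supplementary Material B.

The proof compares four windows that contain a site, each with a different side close to it. A decision that is nearly determined by each window is nearly determined by their intersection. Different scales use disjoint strips along each side, so their costs add.

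### B. The Optimal Gap for Power Allocation

**Theorem 1.** *For Example 1, under Assumption 1,*
$$\Delta^\star(m,n,\eta)\asymp\min\Big\{1,\frac1{\eta\sqrt m}\Big\}.$$
*The lower bound requires only that $p_n$ be $\eta$-optimal.*

*Proof.* See Supplementary Material C.

A near-optimal allocation keeps one of the two checkerboards over distances of order $1/\eta$. A much smaller window cannot predict which one. Thus a gap below a small constant requires windows with at least $c\eta^{-2}$ users.

**Remark 1.** An optimal policy is $\eta$-optimal for every $\eta$. For small $\sigma>0$, its gap is therefore bounded below by a constant whenever $m_0\le m\le\exp(2c_0/\sigma^2)$ and $n\ge64m$. Closeness to the grid improves the guarantee of [1] for a fixed GNN, but it lengthens this range of sizes for optimal policies.

## IV. Scalability of Link Scheduling on Conflict Graphs

Optimal schedules on the grid are perfect matchings. Unlike the two checkerboards, suitable periodic matchings can be joined without losing rate. The remaining obstruction is weaker, but it occurs at every scale.

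### A. A Parity Obstruction

**Lemma 2.** *Let $r\ge1$ be an integer and $\ell=2r+1$. Under any $r$-local rule for links, the number of active lattice links leaving a given $\ell\times\ell$ square is even with probability at least $1/5$.*

*Proof.* See Supplementary Material D.

For a perfect matching this number is odd. A local rule must therefore disagree with the matching on one of only $4\ell$ links, with constant probability. The lemma is a quantitative form of two known ideas: testing a local algorithm on an odd torus [11], [13], and examining only the boundaries of boxes [13].

### B. A Multiscale Scheduler

Let $\sigma=0$. The construction uses the height representation of domino tilings [14], random-priority partitions [15], and McShane's Lipschitz envelopes [16].

A *face* is a unit lattice square, identified with its center. The faces of the grid are those with at least one corner in $V_s$. Each lattice link separates two faces. Let $\mathbb T=\mathbb R/\mathbb Z$, and write $\langle\theta\rangle$ for the representative of $\theta$ in $(-1/2,1/2)$. Ties below have probability zero and are ignored.

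A *clock* is a $\mathbb T$-valued function on the faces of $\mathbb Z^2$ that advances in steps of $1/4$ around each site, in one direction or the other. Let $h$ take the values $0,\frac14,\frac12,\frac34$ on faces whose lower-left corners are congruent to $(0,0),(1,0),(1,1),(0,1)$ modulo 2. This is a clock. A clock is determined by its values on the two faces of one link, so each clock has a unique representation $\pm(h+\theta)$.

Split the label of each link $e$ into independent uniform variables $A_e,\Theta_e,\Pi_{e,0},\Pi_{e,1},\dots$. For an integer $J\ge0$, the policy $\mathcal A_J$ has four steps.

1. **Phases.** Among the grid links perpendicular to $e$ that share a user with it, take the one with the least $A$. It borders one face of $e$. Give that face the value $\Theta_e$ and the other face the value $\Theta_e+1/4$. Write the resulting clock as $\pm(h+\theta_e)$.

2. **Leaders.** For $0\le k\le J$ and a face $x$, let $\lambda_k(x)$ be the grid link with the least $\Pi_{e,k}$ among those whose midpoints are within $\ell^\infty$ distance $2^k$ of $x$. Put $\phi_k(x)=\theta_{\lambda_k(x)}$.

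3. **Interpolation.** For a real function $g$ on a finite set of faces, let
$$\Lambda g(x)=\tfrac12\min_y\Big[g(y)+\tfrac{|y-x|}8\Big]+\tfrac12\max_y\Big[g(y)-\tfrac{|y-x|}8\Big].$$
On the faces of the grid, define
$$\begin{aligned}G(x)&=\sum_{k=0}^{J-1}\langle\phi_k(x)-\phi_{k+1}(x)\rangle,\\ D_x(y)&=G(y)-G(x)+\langle\phi_J(y)-\phi_J(x)\rangle,\\ \psi(x)&=\phi_0(x)+(\Lambda D_x)(x)\in\mathbb T .\end{aligned}$$

4. **Selection.** A lattice link is *selected* if $0$ lies in the shorter arc between the values of $h+\psi$ on its two faces. Activate the selected links that have both ends in the grid.

**Proposition 1.** *Let $\sigma=0$ and $n\ge64m$.*

*(i) The policy $\mathcal A_J$ commutes almost surely with lattice symmetries. Each decision depends only on the grid and labels within distance $C2^J$. Every link succeeds with probability at least $1/4-C4^{-J}$, and the gap is at most $C\min\{J+1,\log m\}/\sqrt m$.*

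*(ii) There is a policy $\mathcal A_\infty$ that almost surely returns a perfect matching on every grid of even side. Every link succeeds with probability at least $1/4$, and the gap is at most $C\log m/\sqrt m$.*

*Proof.* See Supplementary Material E.

A level influences a link only if its leader changes near that link. Level $k$ does so with probability $O(2^{-k})$, regardless of the number of levels. Hence a boundary at distance $d$ changes the decision with probability $O(1/d)$.

### C. The Optimal Gap for Link Scheduling

**Theorem 2.** *For Example 2, under Assumption 1,*
$$\Delta^\star(m,n,\eta)\asymp\frac{\log\min\{m,1/\eta\}}{\sqrt m}.$$
*The lower bound requires only that $p_n$ be $\eta$-optimal. For $\sigma=0$, the upper bound is attained by policies under which every link succeeds with probability at least $1/4-\eta$.*

*Proof.* See Supplementary Material F.

On the unperturbed grid, exactly optimal scheduling has a vanishing optimal gap, of order $\log m/\sqrt m$. Exactly optimal power allocation has a constant gap. The two tasks receive bounds of the same form in [1], yet their limits are very different.

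**Remark 2.** The scheduling problem of [1] also imposes a minimum rate on each link over $T$ slots. Our lower bound extends to several slots, with losses measured against the unconstrained optimum. Indeed, if the average loss is at most $\eta\le\eta_0/2$, then at least half of the slots lose at most $2\eta$. Our per-link guarantee concerns expected rates, for which $1/4$ is the best possible common value. We do not claim a deterministic per-link guarantee over a finite horizon.

## V. Graph Neural Networks Attaining the Limits

Consider GNNs with layers
$$\mathbf X^{(l)}=\mathrm{ReLU}\Big(\sum_{k=0}^K\mathbf S^k\mathbf X^{(l-1)}\mathbf H_k^{(l)}\Big).$$
Here $\mathbf S$ is the adjacency matrix of the grid or its conflict graph, divided by a fixed constant. The input features are the label and the constant 1, and the output is thresholded. Only decisions within $LK$ hops of the window boundary can differ, so $\Delta\le CLK/\sqrt m$. This is the form that the grid bounds of [1] take for binary outputs.

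**Theorem 3.** *Let $\sigma=0$ and $0<\eta\le\eta_0$. For each task there is one GNN with $K=1$ that is $\eta$-optimal on all grids of even side at least $C/\eta$. Its depth, and its gap for $\sqrt m\ge C/\eta$ and $n\ge64m$, have the following orders.*

| Task | Depth $L$ | Gap $\Delta$ |
|---|---|---|
| Example 1 | $\eta^{-1}$ | $L/\sqrt m\asymp\Delta^\star$ |
| Example 2 | $\eta^{-1/2}$ | $(\log L)/\sqrt m\asymp\Delta^\star$ |

*Conversely, a GNN of the above form that is $\eta$-optimal on all sufficiently large grids has $LK\ge c\eta^{-1}$ in Example 1 and $LK\ge c\eta^{-1/2}$ in Example 2.*

*Proof.* See Supplementary Material G.

For power allocation, the boundary count of [1] gives the best order available to any equally good policy. For scheduling, that count is at least $c/\sqrt{\eta m}$ for every such GNN, while the optimal gap has order $\log(1/\eta)/\sqrt m$.

**Remark 3.** Theorem 3 is an existence result. We do not bound the widths, weights or Lipschitz constants of these GNNs, and we do not claim that training finds them.

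## VI. Conclusions

On slightly perturbed grids with i.i.d. inputs, the task determines how scalable a near-optimal policy can be. For large windows, the least number of changed decisions per boundary user has order $1/\eta$ in strongly interfering on/off power allocation. It has order $\log(1/\eta)$ in link scheduling. Our results leave open the sharp rates for $\eta<\exp(-c_0/\sigma^2)$, for fading channels, for tighter power budgets, and for uniformly placed users.

## Supplementary Material

### A. Regular Users and Leaders

Fix $\gamma\in(0,1)$ with $f(4\gamma)<f(0)/2$. Call $v$ *regular* if its neighbors in the infinite perturbed grid are exactly its four lattice neighbors $w$, and $\|y_v-y_w\|^{-\alpha}\ge\gamma$ for each of them. The last condition is needed only for Example 1.

Since $1<\rho<\sqrt2$, there is $c>0$ such that $v$ is regular whenever $\|\xi_w\|\le c(1+\|w-v\|)$ for all $w$. Summing Gaussian tails, the probability $q$ of being irregular is at most $C\exp(-c'/\sigma^2)$ for $\sigma\le1$. Take $c_0\le\min\{1,c'/3\}$ and $\eta_0$ small. Assumption 1 then gives
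$$q\le\eta^2.\tag{2}$$

**Lemma 3.** *Give i.i.d. uniform priorities to the users, or to the link midpoints, of the unperturbed grid $V_s$. For $y\in[\frac12,s+\frac12]^2$, let its leader be the point of least priority within $\ell^\infty$ distance $R\ge1$. Fix $x$ in this square and an integer $t\ge1$. For $j=1,2$, the probability that the points $y$ with $|y-x|\le t$ have more than $j$ distinct leaders is at most $(16t/R)^j$.*

*Proof.* Assume $16t<R$, and let $P^\pm$ be the sets of candidates within distance $R\pm t$ of $x$. The candidates form a disjoint union of at most two products of unit-step progressions. Each progression has a point within distance 1 of the corresponding coordinate of $x$.

In one coordinate, raising the radius from $R-t$ to $R+t$ adds at most $4t$ points. If it adds any, the enlarged set has at least $R-t\ge R/2$ points. Hence at most a fraction $16t/R$ of $P^+$ lies outside $P^-$.

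The candidate set of each $y$ lies between $P^-$ and $P^+$. At most one leader belongs to $P^-$, and every other leader beats all of $P^-$. More than $j$ leaders therefore force the $j$ best points of $P^+$ to lie outside $P^-$. ∎

### B. From Scalability to Locality

*Proof of Lemma 1.* First suppose that $Y_v$ is a single bit. For $v\in V^\circ$ and $u\in\{1,\dots,s-1\}^2$, let $F_u(v)$ be the decision at $v$ when $p_m$ is run on $v-u+V_s$. This window is contained in $V_S$. Put
$$\delta(u)=\sum_{v\in V^\circ}\mathbb P\big(Y_v\ne F_u(v)\big).$$
There are at most $n$ windows, so $\sum_u\delta(u)\le nm\Delta$.

For a given $r$, consider the four strips in which $u_1$, $s-u_1$, $u_2$ or $s-u_2$, respectively, lies in $(r/2,r]$. Each has at least $rs/4$ points. Let $u^j$ minimize $\delta$ on strip $j$. The intersection of the four windows $v-u^j+V_s$ lies within distance $r$ of $v$.

Let $P_j$ be conditional expectation given the states in window $j$, and put $\nu_j=\mathbb P(Y_v\ne F_{u^j}(v))$. The operator $P_j$ is an $L^1$ contraction that fixes $F_{u^j}(v)$. Thus $\mathbb E|Y_v-P_jY_v|\le2\nu_j$. For $H_v=P_4P_3P_2F_{u^1}(v)$, telescoping gives
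$$\mathbb E|Y_v-H_v|\le\nu_1+2(\nu_2+\nu_3+\nu_4).$$

The states are independent, so each $P_j$ integrates out the states outside its window. Hence $H_v$ depends only on the intersection. The states are also identically distributed, so $H_v$ is the same function of the translated states for every $v$. Therefore $Z_v=\mathbf 1\{H_v>1/2\}$ is an $r$-local rule, and $\mathbb P(Y_v\ne Z_v)\le4\sum_j\nu_j$. Summing over $v$,
$$r\epsilon_r\le\frac{4r}n\sum_{j=1}^4\delta(u^j)\le\frac{16}{ns}\sum_{j=1}^4\ \sum_{u\in\text{strip }j}\delta(u).$$
For each $j$, strips with different $r$ are disjoint. Summing over $r$ proves (1).

For links, apply this construction to each of the two bits. Both links owned by $v$ lie in the window, because $u_1,u_2\le s-1$. The two sums $\sum_u\delta(u)$ total at most $nm\Delta$, so a union bound gives (1) with the same constant. ∎

### C. The Optimal Gap for Power Allocation

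*Proof of Theorem 1.* Consider an allocation on $V_s$ with sum rate $U$. Let $M$ count the lattice links whose ends have equal decisions, and let $I$ count the irregular users. Put $\kappa=f(0)/4-f(4\gamma)/2>0$. We claim that
$$f(0)\Big(\frac m2-2M-I\Big)\le U\le f(0)\Big(\frac m2+I+4s\Big)-\kappa M.\tag{3}$$

For the left inequality, tile the grid with $m/2$ dominoes. All but at most $2M+I$ of them consist of regular users that touch no link counted by $M$. Each such domino contains a user that is on and receives no interference.

For the right inequality, note that $f$ is decreasing and convex. A regular interior user that is on, and has $j$ neighbors that are on, has rate at most
$$f(j\gamma)\le(4-j)\frac{f(0)}4+j\frac{f(4\gamma)}4 .$$
Charge these terms to its four lattice links. A link with unequal decisions receives at most $f(0)/4$. A link with equal decisions receives at most $f(0)/4-\kappa$. There are at most $2m$ lattice links, and each remaining user has rate at most $f(0)$. This proves (3).

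*Lower bound.* Let $\beta=\mathbb EM/n$ for $p_n$. A checkerboard is feasible, so (2) and (3), applied at size $n$, give $\beta\le C(\eta+1/S)$.

Let $Z$ be an $r$-local rule with $1\le r\le s/2$, and put $\ell=2r+1$. The bits $Z_v$ and $Z_{v+\ell\mathbf e_1}$ are i.i.d., so they are equal with probability at least $1/2$. When they are equal, either one differs from the corresponding $Y$, or $Y$ fails to alternate along the path of odd length between them. At least $n/4$ choices of $v$ have both endpoints in $V^\circ$. Summing over them,
$$\tfrac18\le3r\beta+2\epsilon(Z).\tag{4}$$

Take the largest power of two with $r\le\min\{s/2,1/(48\beta)\}$. Under Assumption 1, $r\ge2$ and $r\ge c\min\{s,1/\eta\}$. By (4), $\epsilon_r\ge1/32$. Lemma 1 gives $\Delta\ge r/(2048s)$.

*Upper bound.* Let $C_1$ be a large constant. If $\eta\le C_1/s$, the bound $\Delta\le1$ suffices for any $\eta$-optimal pair. Such a pair exists also for $\eta=0$, since then $\sigma=0$ and the problem is a finite linear program over distributions of allocations.

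Otherwise let $R=\lceil C_1/\eta\rceil$. Split each user's label into a priority and a fair bit. Each user finds its leader at radius $R$, and outputs the leader's bit plus their $\ell^1$ lattice distance, modulo 2. Every user is on with probability $1/2$, so the policy is feasible.

Neighbors with the same leader make opposite decisions, so Lemma 3 gives $\mathbb EM\le32m/R$. By (3), the loss per user is at most $f(0)(64/R+2q+4/s)\le\eta$. The same holds at size $n$. The two runs agree at distance at least $R$ from the window boundary, so $\Delta\le4R/s$. ∎

### D. The Parity Obstruction

*Proof of Lemma 2.* Let
$$\Gamma=\{(i\ell,j\ell):i+2j\equiv0\pmod5\}.$$
Apply the rule to a $\Gamma$-periodic field of states that is i.i.d. over the cosets of $\Gamma$. Let $N_i$ count the active links leaving $Q_i=(i\ell,0)+\{1,\dots,\ell\}^2$, for $i=0,\dots,4$.

The count $N_i$ depends only on the states in $(i\ell,0)+\{-r,\dots,\ell+r\}^2$. This set has $\ell^\infty$ diameter $2\ell-1$, while every nonzero vector of $\Gamma$ has norm at least $2\ell$. Thus $N_i$ has the same law as under the original i.i.d. field.

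Modulo $\Gamma$, the links on the right side of $Q_i$ are those on the left side of $Q_{i+1}$. The links on its top side are those on the bottom side of $Q_{i+2}$. Here indices are taken modulo 5. Hence $\sum_iN_i$ is even, and at least one of the five counts is even. They have the same law, which proves the lemma. ∎

### E. The Multiscale Scheduler

*Proof of Proposition 1.* By its definition, $\Lambda g$ is $1/8$-Lipschitz. Moreover,
$$\Lambda(g+c)=\Lambda g+c,\qquad\Lambda(-g)=-\Lambda g,$$
and $|\Lambda g|\le\max|g|$ on the domain of $g$. Conditioning on the variables $A_e$ shows that the phases $\theta_e$ are i.i.d. uniform and independent of the priorities.

*Step 1: Symmetry.* Replace $h$ by another clock $\pm h+\omega$. Then $\theta_e$ becomes $\pm\theta_e-\omega$, and $D_x$ becomes $\pm D_x$. Thus $h+\psi$ becomes $\pm(h+\psi)$, and the selected links are unchanged. Nothing else in the construction depends on the lattice coordinates. So the policy commutes with lattice symmetries, and we may use the same $h$ in the window and in the large grid.

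*Step 2: The radius of interpolation.* Fix a window and one of its faces $x$. In each of the two grids, let $B_t$ be the set of faces within distance $t$ of $x$. Say that level $k$ is *cut at radius $t$* if $\lambda_k$ is nonconstant on $B_t$ in at least one grid. Let $N(t)$ count the cut levels. For statements about a single grid, take the two grids to be equal.

Different levels use independent priorities. By Lemma 3, level $k$ is cut with probability at most $32t2^{-k}$. Therefore
$$\mathbb E\,2^{N(t)}\le\prod_{k\ge0}\big(1+\min\{1,32t2^{-k}\}\big)\le Ct.\tag{5}$$

Let $\tau$ be the largest integer $t\ge1$ with $t\le16N(t)+1$. It exists, and $\tau\le16J+17\le17\cdot2^J$.

Let $x'\in B_1$ and $|y-x|=t>\tau$. Write $D_{x'}(y)$ as the sum of the $J$ differences of terms of $G$ and the last term. Each summand has absolute value at most 1, and it vanishes unless one of its levels is cut. Each level occurs in at most two summands. Hence
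$$|D_{x'}(y)|\le2N(t)<\frac{t-1}8\le\frac{|y-x'|}8 .$$
Since $D_{x'}(x')=0$, such a $y$ attains neither extremum in $\Lambda D_{x'}(x')$. Thus
$$\psi(x')=\phi_0(x')+\Lambda\big(D_{x'}|_{B_\tau}\big)(x')\qquad(x'\in B_1).\tag{6}$$
Together with the bound on $\tau$, this proves the claim about the range of $\mathcal A_J$.

Fix a level $k$. If $\tau=t$, then at least $(t-17)/16$ levels other than $k$ are cut at radius $t$. The latter event is independent of level $k$. By (5), its probability is at most $Ct2^{-t/16}$. Combining this with Lemma 3 and summing over $t$ gives
$$\mathbb E\tau\le C,\qquad\mathbb P(\text{level }k\text{ is cut at radius }\tau)\le C2^{-k},\tag{7}$$
and, in either grid,
$$\mathbb P(\lambda_J\text{ takes more than two values on }B_\tau)\le C4^{-J}.\tag{8}$$

*Step 3: Success probabilities.* Work in one grid. For a user, take $x$ to be its upper-right face, so that all four of its faces belong to $B_1$. Call the user *good* if the event in (8) does not occur. Goodness depends only on the priorities.

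Suppose the user is good, and let $x'\in B_1$ and $y\in B_\tau$. Two of $\phi_J(x),\phi_J(x'),\phi_J(y)$ coincide. Since $\langle\cdot\rangle$ is odd, it follows that
$$D_{x'}(y)=D_x(y)-D_x(x').$$
Also $D_x(x')\equiv\phi_0(x')-\phi_0(x)$ modulo 1, by telescoping. So (6) becomes
$$\psi(x')=\phi_0(x)+g(x'),\qquad g=\Lambda(D_x|_{B_\tau}).$$

Go around the user in the direction in which $h$ increases. At each step, $h+\psi$ advances by $1/4$ plus an increment of $g$. These four advances lie in $[1/8,3/8]$ and sum to 1. The four shorter arcs therefore tile $\mathbb T$.

Condition on the priorities. Adding a constant to all phases preserves their law and rotates every arc. So $0$ is almost surely not an endpoint, and exactly one of the four links is selected. For the same reason, each is selected with probability equal to the expected length of its arc. Negating all phases preserves their law and negates $g$, so this expectation is $1/4$.

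A selected grid link with two good ends succeeds. By (8), every link succeeds with probability at least $1/4-C4^{-J}$.

*Step 4: The gap.* Let $d(x)$ be the distance from a face $x$ of the window to its outermost ring of faces. Consider a link that has a face $x$ with $d=d(x)\ge8$. Let $k$ be the largest integer with $2^k\le d/4$.

Suppose $\tau\le d/4$. For faces in $B_\tau$, every candidate leader at a level at most $k$ lies within distance $d/2$ of $x$. These links, and all links sharing a user with them, belong to the window. So the functions $\phi_j$ with $j\le\min\{k,J\}$ agree on $B_\tau$ in the two grids.

If $J\le k$, the decisions agree by (6). Now let $J>k$, and suppose that no level $j\ge k$ is cut at radius $\tau$. Then only $\phi_0,\dots,\phi_k$ contribute to $D_{x'}|_{B_\tau}$, and the decisions again agree. By (7), the probability of disagreement is at most
$$\mathbb P(\tau>d/4)+C\sum_{j\ge k}2^{-j}\le C/d .$$
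It is zero if $d\ge68\cdot2^J$. Each value $0\le d\le s/2$ accounts for $O(s)$ links. Summing over $d$ and dividing by $m$ completes (i).

*Step 5: Exact optimality.* Put $J_s=\lceil\log_2s\rceil$. On a grid of side $s$, every $\phi_k$ with $k\ge J_s$ is constant. All policies $\mathcal A_J$ with $J\ge J_s$ therefore coincide on that grid. With $G$ computed at $J=J_s$,
$$\psi=\phi_{J_s}+\Lambda G,\qquad|\Lambda G|\le J_s/2 .$$

To define $\mathcal A_\infty$, clip $\Lambda G(x)$ to the interval $[-d(x)/8,d(x)/8]$, with $d$ measured in the grid at hand. The clipped function is $1/8$-Lipschitz and vanishes on the outer ring. It is still odd in the phases and invariant under adding a constant to them. As in Step 3, every user has exactly one selected lattice link, and each link is selected with probability $1/4$.

The lattice links that leave the grid through one side all have the same arc. So either all or none of them are selected. If all are selected, the $s$ users on that side have no active link, and we match them in consecutive pairs. This cannot happen on two adjacent sides, because the corner user has only one selected link. The result is a perfect matching in which each link is active with probability at least $1/4$.

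Compare $\mathcal A_\infty$ with $\mathcal A_{J_S}$ in both grids. They differ on $O(s\log s)$ links of the window and on $O(S\log S)$ links of the large grid. A given link belongs to the random window with probability at most $m/(S-s+1)^2\le2m/n$. By (i), the gap of $\mathcal A_\infty$ is at most
$$C\Big(\frac{\log s}s+\frac{\log S}S\Big)\le C'\frac{\log m}{\sqrt m}.$$
This proves (ii). ∎

### F. The Optimal Gap for Link Scheduling

*Proof of Theorem 2. Lower bound.* Activating the existing links of a fixed domino tiling gives expected sum rate at least $n/2-qn$. Under an $\eta$-optimal $p_n$, the expected number of users on no successful link is thus at most $2(\eta+q)n$.

Let $\beta n$ be the expected number of users that do not have exactly one active lattice link. A regular user on a successful link has exactly one. By (2), $\beta\le2\eta+3q\le3\eta$.

Let $Z$ be an $r$-local rule with $1\le r\le s/2$, and put $\ell=2r+1$. Consider the squares $Q=z+\{1,\dots,\ell\}^2$ with $z+\{0,\dots,\ell\}^2\subseteq V^\circ$. There are $(S-2s-\ell)^2\ge n/4$ of them.

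If every user of $Q$ has exactly one active lattice link under $p_n$, then an odd number of these links leave $Q$. By Lemma 2, with probability at least $1/5$, either some user of $Q$ fails this condition or $Z$ differs from $Y$ on a link leaving $Q$. Each user belongs to at most $\ell^2$ squares, and each site owns a leaving link for at most $4\ell$ squares. Summing over the squares,
$$\tfrac1{20}\le9r^2\beta+12r\,\epsilon(Z).\tag{9}$$

Hence $r\epsilon_r\ge1/480$ for every power of two with
$$2\le r\le\min\{s/2,(1080\eta)^{-1/2}\}.$$
Under Assumption 1, there are at least $c\log\min\{m,1/\eta\}$ such values. Lemma 1 gives the lower bound.

*Upper bound.* Run a policy of Proposition 1 on the underlying lattice, and discard the links that are absent from the perturbed grid. This creates no conflicts and loses at most $2q\le2\eta^2$ per user in expectation. It does not increase the gap, because the two runs discard the same absent links. Also, no schedule has sum rate above $m/2$.

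If $\eta<2/s$, use $\mathcal A_\infty$ at both sizes. In this case $\log m\asymp\log\min\{m,1/\eta\}$.

If $\eta\ge2/s$, use $\mathcal A_J$ with the least $J$ for which $C4^{-J}\le\eta/8$, where $C$ is the constant in Proposition 1. The grid has $2s(s-1)$ lattice links, so the loss per user is at most
$$\frac1{2s}+\frac\eta4+2\eta^2\le\eta .$$
The same holds at size $n$. The gap is $O(\log(1/\eta)/\sqrt m)$. In both cases, Proposition 1 gives the per-link guarantee for $\sigma=0$. ∎

### G. Graph Neural Networks Attaining the Limits

We use a standard simulation of local algorithms with random features; see [17], [18]. We include its proof for the architecture of Section V.

**Lemma 4.** *Consider a family of graphs of maximum degree 6 with i.i.d. uniform node labels. Suppose that a binary decision is a measurable function of the labelled rooted $R$-hop ball, almost surely invariant under isomorphisms. For every $\zeta>0$, one GNN with $K=1$ and $L=O(R+1)$ reproduces the decision with probability at least $1-\zeta$ at each node of each graph.*

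*Proof.* There are finitely many unlabelled rooted balls. Round the labels to finitely many binary digits, and take the most likely decision given the rounded ball. By martingale convergence, this is correct with probability tending to 1 as the precision grows. The rounded labels in the $(R+1)$-hop ball are also distinct with probability tending to 1.

Carry the constant feature through the network to supply biases. Two ReLU layers compute the one-hot encoding of a rounded label, except on a set of arbitrarily small measure.

The depth-$(t+1)$ computation tree of a node is determined by the one-hot encoding of its depth-$t$ tree and the sum of those of its neighbors. These data range over a finite set, and two ReLU layers can compute any binary-valued map on a finite set. So $O(R+1)$ layers compute the depth-$(R+1)$ tree. When the rounded labels are distinct, this tree determines the rounded $R$-hop ball. One more layer returns the decision. ∎

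*Proof of Theorem 3.* Take the leader policy of Section C and the policy $\mathcal A_J$ of Section F, each with tolerance $\eta/2$. Their ranges are $O(\eta^{-1})$ and $O(\eta^{-1/2})$, and both commute with lattice symmetries.

Each decision is a function of a labelled graph ball with radius of the same order. Indeed, the unit squares of a grid are its 4-cycles, and gluing them along shared links recovers any rectangle up to a lattice symmetry. In the conflict graph, the users are first recovered as the maximal cliques. A larger ball, with radius of the same order, contains all the cliques and cycles needed for the relevant rectangle.

Apply Lemma 4 with $\zeta=c\eta$. One incorrect decision changes the sum rate by a bounded amount. In Example 1, each user is on with probability at most $1/2+\zeta\le\mu$. For small $c$, the resulting GNNs are therefore $\eta$-optimal whenever $s\ge C/\eta$.

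The two runs of a GNN agree exactly outside a boundary strip of $O(Ls)$ decisions. Within that strip, the approximation adds at most $2\zeta$ to each probability of disagreement. The gap thus grows by $O(L\zeta/s)=O(1/s)$. This gives the stated upper bounds on the gaps, and Theorems 1 and 2 give the matching lower bounds.

For the converse, put $r=LK+1$ and $s=2r$. On $V^\circ$, the GNN is itself an $r$-local rule, so (4) and (9) hold with $\epsilon(Z)=0$. Letting $S\to\infty$ gives $r\ge c/\eta$ in Example 1 and $r^2\ge c/\eta$ in Example 2. Since $\eta\le\eta_0$ is small, the same bounds hold for $LK$ with smaller constants. ∎
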